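\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\qsample}{\operatorname{QSAMPLE}}
\newcommand{\sample}{\operatorname{SAMPLE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Making Things Up from One Quantum Sample:\\ Optimal and Oracle-Free Separations}
\author{Claude}
\date{Autonomous unpublished manuscript}

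\begin{document}
\maketitle

\begin{abstract}
How many classical samples does a quantum learner need in order to replace a single quantum sample? Chen recently gave an oracle and a class of distributions, on a domain of size $N$, which can be generated after seeing $O(\log N)$ quantum samples, with a stated classical lower bound of $\Omega(N^{1/4})$. Our main result raises this separation to \emph{one} quantum sample against $N^{1-o(1)}$ classical samples. More precisely, we construct classes of $K$ distributions whose members are identified by one quantum sample, while a quantum learner with $\tilde\Omega(N/K)$ classical samples and $\tilde\Omega(\sqrt K)$ quantum oracle queries still has total variation error $1-o(1)$. We show that the bound $N/K$ is optimal up to logarithmic factors. We also remove the oracle: one quantum sample beats every polynomial number of classical samples, on average over an efficiently samplable class, if and only if quantum-secure one-way functions exist.
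\end{abstract}

\section{Introduction}
Ten years after Valiant defined Probably Approximately Correct (PAC) learning for functions \cite{Val84}, Kearns et al.\ carried the definition over to distributions \cite{KMR94}. In their generative (PAC GEN) model, a learner sees samples from an unknown member $\D$ of a known class, and must produce a program that samples from approximately $\D$. At about the same time, Bshouty and Jackson proposed handing the learner its data in superposition \cite{BJ99}. For a distribution, such a \emph{quantum sample} is the state $\ket{\D}=\sum_x\sqrt{\D(x)}\ket{x}$.

Sweke et al.\ showed, under a cryptographic assumption, that quantum \emph{computation} helps in the PAC GEN model \cite{SSHE21}. They left open whether quantum \emph{samples} help a learner who already has a quantum computer. Chen answered this relative to an oracle.

\begin{theorem}[\cite{Che26}, Informal]\label{inf:chen}
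Relative to a classical oracle, some distribution class can be efficiently generated by a quantum learner with quantum samples, and by no efficient quantum learner with classical samples.
\end{theorem}

The class is built from Simon's problem. In terms of the size $N=2^n$ of the domain of the distributions, it uses $O(\log N)$ quantum samples, and the classical lower bound stated in \cite{Che26} is $\Omega(N^{1/4})$, the square root of the support size. Chen asks whether the oracle can be removed. He also asks how large the gap can be made, and proposes as a target the ``one versus square root'' gap of Forrelation \cite{AA18}. We address both problems, under the following heading:

\begin{framed}\itshape
\noindent In generative learning, how many classical samples can a single quantum sample be worth?
\end{framed}

\subsection{Our Results}
Our first result dispenses with the oracle, and already needs only one quantum sample.

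\begin{theorem}[Informal, see Theorem~\ref{thm:plain}]\label{inf:plain}
Quantum-secure one-way functions exist if and only if there is an efficiently samplable class whose members can be learned exactly from one quantum sample, while on a random member every efficient quantum learner with classical samples has error negligibly close to $1$.
\end{theorem}

Our main result concerns the size of the gap. Any distribution can be learned to constant error from $O(N)$ classical samples, by tabulating it. We show that one quantum sample can be worth almost this many.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{inf:main}
Let $\mathrm{polylog}(N)\le K\le N/\mathrm{polylog}(N)$. Relative to a classical oracle, there is a class of $K$ distributions on $N$ points such that:
\begin{enumerate}
\item From one quantum sample, and with no oracle queries, an efficient learner outputs an exact generator with probability $1-o(1)$.
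\item A quantum learner with $N/(K\,\mathrm{polylog}\,N)$ classical samples and $\sqrt K/\mathrm{polylog}(N)$ quantum oracle queries has expected error $1-o(1)$, whatever its running time.
\end{enumerate}
\end{theorem}

Taking $K$ slightly superpolynomial in $n$ gives a separation of $1$ against $N^{1-o(1)}$ for learners with polynomially many queries. For any constant $\gamma>0$, another choice of parameters gives $1$ against $N^{1-\gamma}$, tolerates $2^{\Omega(n)}$ queries, and makes both $o(1)$ terms exponentially small. Thus the square root is not the limit. Our last result says that our bounds essentially are.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper1} and~\ref{thm:upper2}]\label{inf:upper}
If an oracle-independent measurement identifies each of $K$ distributions from one quantum sample, then most of them can be learned from $O(N/K+\log K)$ classical samples and no queries. Moreover, if any learner succeeds from one quantum sample with overwhelming probability, then for each constant $c$, $N/n^c$ classical samples and the same number of queries give success probability $\Omega(n^{-c})$.
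\end{theorem}

\paragraph{On the resources of the learner.}
As in \cite{Che26}, both the learner and its generator may query the oracle. Some limit on queries is needed in any such lower bound, because a learner who reads the whole oracle knows the class and then needs only $O(\log K)$ samples. Theorem~\ref{inf:main} limits only queries and samples, and the learners of Theorem~\ref{inf:upper} are measured in the same way.

\paragraph{On the shape of the distributions.}
Chen's distributions are uniform over the graph of a function. Ours use the full generality of the PAC GEN model, and our proofs depend on their not being uniform over their supports.

\subsection{Our Techniques}
In both separations, the distribution is generated from a secret key $k$, and it also carries a copy of $k$ that can be read by interference. The task is to prevent classical samples from reading that copy. For Theorem~\ref{inf:plain}, we write each bit of $k$ as a string that is either random or pseudorandom. No secret is needed to write or to read this encoding, so no assumption about circular security arises.

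For Theorem~\ref{inf:main} we hide $k$ statistically. Split the domain into about $N/K$ blocks, and put in each block a line of slope $k$ with a random intercept. Fourier sampling recovers the slope from one quantum sample, as in the algorithm of Bernstein and Vazirani \cite{BV97}. A single classical point in a block says nothing about $k$. Two points in the same block do leak information, so this construction alone is stuck at the birthday bound.

To pass that bound, we replace a few blocks by \emph{decoys}, each consisting of a handful of heavy points. The decoys carry little total probability, so the quantum learner rarely meets one. Being heavy, however, they are overrepresented among the blocks that are hit repeatedly. We bias the positions of the heavy points so that, for every $d\le n$, their $d$-point correlations cancel those of the lines exactly. A decoy that merely imitated a line of a random slope would have to be about $K$ times heavier than a line, which would cost a second factor of $K$. Our decoys are heavier only by a factor independent of $K$, and this is what makes the bound tight. Once the samples are nearly independent of $k$, finding the useful part of the oracle is an unstructured search problem.

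\subsection{Related Work}
\paragraph{Quantum samples in learning.}
The closest work is \cite{Che26}. The generative separations of \cite{SSHE21,KMD26} compare quantum with classical computation. For functions, quantum examples save only a constant factor in distribution-free sample complexity in the usual error regime \cite{AdW18}, but they make noisy parities and learning with errors tractable \cite{CSS15,GKZ19}. Servedio and Gortler separated quantum from classical membership queries assuming one-way functions \cite{SG04}. The idea of letting a pseudorandom target disclose its key to the stronger learner appears there.

\paragraph{Separations from a single state or query.}
Aaronson and Ambainis showed that, for decision problems, one quantum query to an $N$-bit input can be worth $\tilde\Theta(\sqrt N)$ classical queries and no more \cite{AA18}. Larger gaps are known when the goal is to output one random string. Examples are Fourier sampling \cite{AA18} and the complement sampling problem of Benedetti, Buhrman and Weggemans \cite{BBW25}, where one quantum sample is worth $\Omega(N)$ classical ones. Those algorithms spend the quantum resource to produce one output, and do not yield a generator. Our learner extracts a classical key, from which it can draw arbitrarily many samples.

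\paragraph{Tools from earlier work.}
Aharonov and Ta-Shma observed that quantum samples make statistical distance easy to detect \cite{AT03}. The hardness of generating the graph of a pseudorandom function is due to \cite{KMR94}, and learning on average by inversion goes back to \cite{IL90}. Poissonization with moment matching is the standard route to nearly linear lower bounds for support size and entropy \cite{RRSS09,VV11}, and obtaining the priors by duality with polynomials follows Wu and Yang \cite{WY16}. Replacing a diffuse distribution by a few points drawn from it recalls Zhandry's small-range distributions \cite{Zha12}. The moment-matching arguments just cited hide the value of one symmetric statistic. Our new ingredient, Lemma~\ref{lem:mask}, hides an entire key with no overhead in $K$ beyond the block size.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the model and states the results we quote. Section~\ref{sec:plain} gives the oracle-free separation. Section~\ref{sec:main} proves the main theorem and the matching upper bounds, and Section~\ref{sec:conclusion} lists open problems.

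\section{Preliminaries}\label{sec:prelim}
Logarithms are in base $2$, strings are added bitwise modulo $2$, and $0^0=1$. QPT stands for quantum polynomial time.

\subsection{PAC Learning and Oracles}
The oracle $\sample(\D)$ returns an independent draw from $\D$, and $\qsample(\D)$ returns a copy of $\ket\D$. All learners are uniform quantum algorithms unless we say otherwise.

\begin{definition}[PAC GEN Learning]
A learner \emph{$(\epsilon,\delta)$-generates} a class $\mathcal C$ if, given samples of any $\D\in\mathcal C$, with probability at least $1-\delta$ it outputs the classical description of a generator whose output distribution $\G$ satisfies $\TV(\G,\D)\le\epsilon$. The generator receives no further samples.
\end{definition}

In the presence of an auxiliary classical oracle $\W$, an \emph{$(m,T)$-learner} makes at most $m$ calls to $\sample$ and at most $T$ quantum queries to $\W$. It outputs a generator, possibly quantum, that makes at most $T$ quantum queries to $\W$ per output. Here $T=T(n)\ge1$ is a computable function. The running time and the size of the generator are unrestricted.

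\subsection{Total Variation Distance}
We state lower bounds in terms of the \emph{overlap}
\[
\ov(\G,\D)=1-\TV(\G,\D)=\sum_x\min(\G(x),\D(x)).
\]
If the expected overlap on a random target is at most $\eta$, then on some target the learner achieves error at most $1-\sqrt\eta$ with probability at most $\sqrt\eta$. For every set $V$,
\begin{equation}\label{eq:overlap}
\ov(\G,\D)\le \G(V)+\D(\overline V).
\end{equation}
We will use the standard minimum-distance estimate.

\begin{theorem}[{\cite[Chapter 6]{DL01}}]\label{thm:select}
Let $\mathcal H$ be a finite set of at least two distributions. From $O(\epsilon^{-2}\log|\mathcal H|)$ samples of any $\D$, one can select a member of $\mathcal H$ which, with probability at least $9/10$, is within distance $3\min_{H\in\mathcal H}\TV(H,\D)+\epsilon$ of $\D$.
\end{theorem}

\subsection{Queries and Polynomials}
\begin{theorem}[Hybrid Bound, \cite{BBBV97}]\label{thm:bbbv}
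Suppose the oracles $\W,\W'$ agree outside a set $B$ of inputs. Let $\psi,\psi'$ be the final states of a unitary $t$-query algorithm run with each of them. If $q_j$ is the probability that measuring the $j$-th query of the run with $\W'$ gives an input in $B$, then $\|\psi-\psi'\|\le2\sum_{j=1}^t\sqrt{q_j}$.
\end{theorem}

\begin{theorem}[{Markov's Inequality for Polynomials, \cite[Chapter 5]{BE95}}]\label{thm:markov}
A real polynomial $P$ of degree at most $n$ satisfies $\max_{[0,M]}|P'|\le (2n^2/M)\max_{[0,M]}|P|$.
\end{theorem}

\subsection{One-way Functions}
A \emph{quantum-secure one-way function} is a function, computable in classical polynomial time, that every QPT algorithm inverts on a random input with only negligible probability. The reductions behind the next theorem use the adversary as a black box on classical inputs, and hold for quantum adversaries (see \cite{Zha12} for the first part).

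\begin{theorem}[\cite{HILL99,GGM86,IL89}]\label{thm:crypto}\leavevmode
\begin{enumerate}
\item If quantum-secure one-way functions exist, then there are a pseudorandom generator $G\colon\bits^\lambda\to\bits^{2\lambda}$ and pseudorandom functions $F_k\colon\bits^\lambda\to\bits^\lambda$, $k\in\bits^\lambda$, that are secure against QPT distinguishers.
\item Otherwise, for every polynomial-time family $f_\lambda$ on $\poly(\lambda)$ bits, there is a QPT algorithm $I$ such that for infinitely many $\lambda$ and uniform $x$, the pairs $(I(1^\lambda,f_\lambda(x)),f_\lambda(x))$ and $(x,f_\lambda(x))$ are within TV distance $1/10$.
\end{enumerate}
\end{theorem}

\section{A Separation Without an Oracle}\label{sec:plain}
We begin with the simpler of our two constructions.

\begin{theorem}\label{thm:plain}
Quantum-secure one-way functions exist if and only if there is a class $\{\D_k : k\in\bits^\lambda\}_{\lambda\ge1}$ with the following properties.
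\begin{enumerate}
\item Given $k$, a classical polynomial-time algorithm samples $\D_k$ exactly.
\item For every $k$, a QPT algorithm recovers $k$ from one call to $\qsample(\D_k)$ with probability at least $1-\lambda2^{-\lambda}$.
\item For uniform $k$, every QPT learner with access to $\sample(\D_k)$ that outputs a classical or quantum circuit has negligible expected overlap with $\D_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $G$ and $F$ from Theorem~\ref{thm:crypto}. Let $B_0$ be uniform on $\bits^{2\lambda}$, and let $B_1$ be the output distribution of $G$ on a uniform seed. Define $\D_k$ as the distribution of
\[
x\,\|\,F_k(x)\,\|\,y_1\,\|\cdots\|\,y_\lambda,
\]
where $x$ is uniform and $y_i\sim B_{k_i}$, all independently. The first property is immediate.

The state $\ket{\D_k}$ is a tensor product in which register $y_i$ holds $\ket{B_{k_i}}$. Measure this register in the Hadamard basis, and guess $k_i=0$ exactly when the outcome is all zeros. If $k_i=0$, the guess is always right. If $k_i=1$, then $B_1$ is supported on at most $2^\lambda$ strings, so by Cauchy--Schwarz the guess is wrong with probability
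\[
2^{-2\lambda}\Big(\sum_y\sqrt{B_1(y)}\Big)^2\le2^{-\lambda}.
\]
A union bound gives the second property.

For the third, consider a learner that takes $m=\poly(\lambda)$ samples. Let $V$ be the set of strings that begin with $x\|F_k(x)$ for some $x$ not seen in the samples. By \eqref{eq:overlap}, the expected overlap is at most $m2^{-\lambda}+p$, where $p$ is the probability that running the learner, and then its generator once, gives a string in $V$. We change this experiment twice.

First, we make every $y_i$ in every sample uniform. A distinguisher that picks $k$ itself can run the whole experiment and test membership in $V$. A hybrid argument over at most $m\lambda$ independent outputs of $G$ therefore shows that $p$ changes negligibly. The experiment now uses $k$ only through $m+1$ classical evaluations of $F_k$. Second, we replace $F_k$ by a random function, which again changes $p$ negligibly. The generator must now guess the value of a random function at a new point, which it does with probability at most $2^{-\lambda}$. Hence $p$ is negligible.

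Conversely, suppose that a class has the first property and that quantum-secure one-way functions do not exist. By Theorem~\ref{thm:select}, a list $S$ of $O(\lambda)$ samples determines, perhaps inefficiently, an estimate $H(S)$ that is within $1/10$ of $\D_k$ with probability at least $9/10$. Apply Theorem~\ref{thm:crypto} to the map sending $k$ and the sampler's coins to $S$. For infinitely many $\lambda$, this gives a QPT algorithm that computes from $S$ a key $k'$ such that $(k',S)$ is within distance $1/10$ of $(k,S)$. Then $H(S)$ is within $1/10$ of $\D_{k'}$ with probability at least $8/10$. So $\TV(\D_k,\D_{k'})\le1/5$ with probability at least $7/10$, and outputting the sampler for $k'$ violates the third property.
\end{proof}

\section{An Optimal Quantum/Classical Separation in PAC GEN Learning}\label{sec:main}
We now turn to the size of the gap. The construction has a key length $\kappa=\kappa(n)$ and an error parameter $r=r(n)$. These are integers, computable in time $\poly(n)$, which for all large $n$ satisfy
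\begin{equation}\label{eq:params}
3\le r\le\kappa,\qquad \kappa+4r+7\log n\le n.
\end{equation}
Throughout this section $n$ is sufficiently large, and
\[
K=2^\kappa,\qquad R=2^r,\qquad Z=2^{n-\kappa-r},\qquad M=32R^2n^4,\qquad \Lambda=nM.
\]
By \eqref{eq:params}, we have $Z/(R\Lambda)\ge n^2/32$. We view an $n$-bit string as a pair $(z,p)$, where $z$ is one of $Z$ \emph{addresses} and $p$ is a point of $X=\bits^\kappa\times\bits^r$.

\subsection{Lines and Decoys}
Identify $\bits^\kappa$ with the field of $K$ elements. For a key $k\in\bits^\kappa$, let $A_k$ be the $r\times\kappa$ binary matrix that sends $x$ to the first $r$ bits of the product $kx$.

\begin{definition}[Lines]
The \emph{line} of slope $k$ and intercept $s\in\bits^r$ is the set $\{(x,A_kx+s) : x\in\bits^\kappa\}$. We write $u_{k,s}$ for the uniform distribution on it.
\end{definition}

For each $k$, the $R$ lines of slope $k$ partition $X$ into sets of size $K$.

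\begin{definition}[Blocks]
A \emph{block} is a function $\beta\colon X\to\mathbb R_{\ge0}$ of one of the two kinds below. Its \emph{weight} is $|\beta|=\sum_p\beta(p)$.
\begin{enumerate}
\item A \emph{line block} is some $u_{k,s}$. It has weight $1$ and \emph{cost} $0$.
\item A \emph{decoy} is specified by a tuple $c=(w_1,p_1,\dots,w_L,p_L)$ of \emph{length} $2\le L\le n$, with $w_i\in\{0,\dots,M\}$ and $p_i\in X$. It is the function $\beta_c(p)=\sum_iw_i\mathbf 1[p_i=p]$, and its \emph{cost} is $LM$.
\end{enumerate}
\end{definition}

All weights and costs are at most $\Lambda$, and the weight of a decoy is at most its cost. The next lemma is the core of the argument.

\begin{lemma}[Masking]\label{lem:mask}
For each key $k$ there is a distribution $\mu_k$ over blocks such that:
\begin{enumerate}
\item Conditioned on being a line block, $\beta\sim\mu_k$ equals $u_{k,s}$ for a uniform $s$.
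\item The expected cost of $\beta\sim\mu_k$ is at most $1/R$.
\item For all $d\le n$ and $q_1,\dots,q_d\in X$, the moment $\E_{\beta\sim\mu_k}\prod_{j=1}^d\beta(q_j)$ does not depend on $k$.
\end{enumerate}
\end{lemma}

Before proving it, we construct the signed measure that governs the weights in a decoy.

\begin{lemma}\label{lem:nu}
There is a function $\nu\colon\{0,\dots,M\}\to\mathbb R$ with $\|\nu\|_1\le4n^2/M$ such that, for $0\le d\le n$, the sum $\sum_w\nu(w)w^d$ equals $1$ if $d=1$ and equals $0$ otherwise.
\end{lemma}

\begin{proof}
Let $P$ have degree at most $n$ and satisfy $|P|\le1$ on $\{0,\dots,M\}$, and put $B=\max_{[0,M]}|P|$. Every point of $[0,M]$ is within $1/2$ of an integer, so Theorem~\ref{thm:markov} gives $B\le1+n^2B/M\le1+B/2$. Thus $B\le2$, and a second application gives $|P'(0)|\le4n^2/M$.

Since $M\ge n$, the polynomials of degree at most $n$ form a subspace of $\ell_\infty(\{0,\dots,M\})$. We have shown that the functional $P\mapsto P'(0)$ has norm at most $4n^2/M$ on this subspace. By the Hahn--Banach theorem it can be written as $P\mapsto\sum_w\nu(w)P(w)$ with $\|\nu\|_1\le4n^2/M$. Now take $P(w)=w^d$.
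\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
For a tuple $c$ of length $L$, define
\[
a(c)=\frac{1}{L!\,RK^L}\prod_{i=1}^L|\nu(w_i)|,
\qquad
b_k(c)=\frac1{L!}\Big(\prod_{i=1}^L\nu(w_i)\Big)\,\E_s\prod_{i=1}^Lu_{k,s}(p_i).
\]
The last expectation is $1/(RK^L)$ if $p_1,\dots,p_L$ lie on a common line of slope $k$, and is $0$ otherwise. Hence $|b_k(c)|\le a(c)$. Summing over the tuples of length $L$, and using $|X|=KR$ and $\sum_w\nu(w)=0$, we get
\[
\sum_ca(c)=\frac{R^{L-1}\|\nu\|_1^L}{L!}=:\alpha_L,
\qquad
\sum_cb_k(c)=0.
\]
Let $\Gamma=1+\sum_{L=2}^n\alpha_L$, which does not depend on $k$. With probability $1/\Gamma$, the distribution $\mu_k$ outputs $u_{k,s}$ for a uniform $s$. It outputs the decoy $c$ with probability $(a(c)-b_k(c))/\Gamma$. These numbers are nonnegative and sum to $1$, and the first property holds.

Since $R\|\nu\|_1\le1$, the expected cost is at most
\[
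\sum_{L\ge2}LM\alpha_L=M\|\nu\|_1\big(e^{R\|\nu\|_1}-1\big)\le2RM\|\nu\|_1^2\le\frac{32Rn^4}{M}=\frac1R.
\]

It remains to compute the moments. The case $d=0$ is trivial, so let $1\le d\le n$. By construction,
\begin{equation}\label{eq:moment}
\Gamma\,\E_{\mu_k}\prod_j\beta(q_j)
=\E_s\prod_ju_{k,s}(q_j)-\sum_cb_k(c)\prod_j\beta_c(q_j)+\sum_ca(c)\prod_j\beta_c(q_j).
\end{equation}
The last sum does not involve $k$. In the middle sum, expand each $\beta_c(q_j)$, and let $f(j)$ be the index of the term chosen from the $j$-th factor. This gives
\[
\sum_cb_k(c)\prod_j\beta_c(q_j)
=\sum_{L=2}^n\frac1{L!}\sum_{f\colon[d]\to[L]}
\Big(\prod_{i=1}^L\sum_w\nu(w)w^{|f^{-1}(i)|}\Big)\,
\E_s\Pr_{p_1,\dots,p_L\sim u_{k,s}}\big[p_{f(j)}=q_j\text{ for all }j\big].
\]
By Lemma~\ref{lem:nu}, the product in parentheses is $1$ if $f$ is a bijection and $0$ otherwise. If $d\ge2$, only $L=d$ contributes, and each of its $d!$ bijections contributes $\frac1{d!}\E_s\prod_ju_{k,s}(q_j)$. The first two terms of \eqref{eq:moment} therefore cancel. If $d=1$, the middle sum is $0$, and the first term is $1/(KR)$ because the lines partition $X$. In both cases \eqref{eq:moment} does not depend on $k$.
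\end{proof}

\subsection{Hardness Construction}
We build the class and the oracle at random, independently for each $n$ and each key $k$.
\begin{enumerate}
\item For every address $z$, draw an independent block $\beta_z\sim\mu_k$. We call these $Z$ blocks \emph{row $k$}. The row is \emph{good} if its total cost is at most $2Z/R$.
\item For a good row, put $W=\sum_z|\beta_z|$ and $\D_k(z,p)=\beta_z(p)/W$. For a bad row, let $\D_k$ be uniform.
\item A good row is written out as a table of $W$ entries, sorted by address. A line block $\beta_z=u_{k,s}$ contributes one entry $(z,\mathsf{line},s)$. A decoy contributes $w_i$ copies of $(z,\mathsf{point},p_i)$ for each $i$. The table is padded with $\bot$ to length $2Z$. The table of a bad row contains only $\bot$.
\item On input $(1^n,k,j)$, the oracle $\W$ returns entry $j$ of the table of row $k$.
\end{enumerate}
Each decoy costs at least $2M$, so a good row has at most $Z/(RM)\le Z/2$ decoys. Their total weight is at most $2Z/R$. Thus, in a good row,
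\begin{equation}\label{eq:good}
Z/2\le W\le2Z,\qquad \Pr_{(z,p)\sim\D_k}[\beta_z\text{ is a decoy}]\le4/R,
\end{equation}
and in particular the table fits. The costs are independent, lie in $[0,\Lambda]$, and have mean at most $1/R$. A Chernoff bound therefore gives
\begin{equation}\label{eq:bad}
\Pr[\text{row $k$ is bad}]\le e^{-Z/(3R\Lambda)}\le e^{-n^2/96}.
\end{equation}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\kappa,r$ satisfy \eqref{eq:params}, and let
\[
m=\left\lfloor\frac{2^{n-\kappa-3r}}{256\,n^5}\right\rfloor.
\]
There are a classical oracle $\W$ and a class $\{\D_k : k\in\bits^\kappa\}$ of distributions on $\bits^n$ with the following properties.
\begin{enumerate}
\item For all large $n$ and every $k$, a QPT learner recovers $k$ from one call to $\qsample(\D_k)$, and no queries to $\W$, with probability at least $1-5\cdot2^{-r}$. Given $k$, a classical generator samples $\D_k$ exactly, in expected polynomial time and with at most four classical queries in expectation.
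\item For every $(m,T)$-learner and all large $n$, the output distribution $\G$ of the learned generator satisfies, for uniform $k$,
\[
\E\big[\TV(\G,\D_k)\big]\ge1-n^2\big(2^{-r}+T^22^{-\kappa}\big).
\]
\end{enumerate}
\end{theorem}

The choice $r=\lceil3\log n\rceil$ gives Theorem~\ref{inf:main}: here $m=\Omega(2^{n-\kappa}/n^{14})$, and the expected error is at least $1-2/n$ whenever $T\le\sqrt{K/n^3}$. The choice $r=\kappa=\omega(\log n)$ gives $m=2^{n-O(\kappa)}$, and makes both error terms negligible for every polynomial $T$. The choice $r=\kappa=\lfloor\gamma n/5\rfloor$, for $0<\gamma<1$, gives $m\ge2^{(1-\gamma)n}$, and makes both error terms $2^{-\Omega(n)}$ for $T\le2^{\kappa/4}$.

We first show that the samples alone do not reveal the key.

\begin{lemma}\label{lem:hide}
Let $\mathcal S_k$ be the distribution obtained by drawing row $k$ at random and then taking $m$ independent samples from $\D_k$. Then $\TV(\mathcal S_k,\mathcal S_{k'})\le2^{-n}$ for all keys $k,k'$.
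\end{lemma}

\begin{proof}
Put $\tau=1/(2\Lambda)$. Consider the experiment that draws row $k$ and then, independently at each address $z$, lists a $\mathrm{Poisson}(\tau|\beta_z|)$ number of independent points from $\beta_z/|\beta_z|$. A block of weight $0$ gets the empty list. The $Z$ lists are independent and identically distributed, and each equals $(q_1,\dots,q_d)$ with probability
\[
\frac{\tau^d}{d!}\,\E_{\mu_k}\Big[e^{-\tau|\beta|}\prod_{j}\beta(q_j)\Big]
=\sum_{i\ge0}\frac{(-1)^i\tau^{d+i}}{d!\,i!}\,\E_{\mu_k}\Big[|\beta|^i\prod_{j}\beta(q_j)\Big].
\]
The expectation on the right is a sum of moments of degree $d+i$. By Lemma~\ref{lem:mask}, the terms with $d+i\le n$ do not depend on $k$. The absolute values of the other terms, summed over all lists, add up to at most
\[
\sum_{d+i>n}\frac{(\tau\Lambda)^{d+i}}{d!\,i!}=\sum_{t>n}\frac{(2\tau\Lambda)^t}{t!}\le\frac1{n!}.
\]
Hence the outcomes of the experiment for $k$ and for $k'$ are within distance $Z/n!$.

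Now label each listed point with its address, shuffle all the points, and keep the first $m$, failing if there are fewer. This procedure does not depend on $k$. Given a good row and the total number of points, the shuffled points are independent draws from $\D_k$. For a good row, that number is Poisson with mean $\tau W\ge Z/(4\Lambda)$, whereas $m=\lfloor Z/(8\Lambda)\rfloor$. The procedure then fails with probability at most $e^{-Z/(32\Lambda)}=e^{-\Omega(n^2)}$. Together with \eqref{eq:bad}, this shows that its output is within $e^{-\Omega(n^2)}$ of $\mathcal S_k$. Therefore $\TV(\mathcal S_k,\mathcal S_{k'})\le2^n/n!+e^{-\Omega(n^2)}\le2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the learner that has a quantum sample, assuming that row $k$ is good. It applies Hadamard gates to the last $\kappa+r$ qubits and measures everything. By \eqref{eq:good}, the measured address holds a line block with probability at least $1-4/R$. In that case, the last $\kappa+r$ qubits were in the state $K^{-1/2}\sum_x\ket{x,A_kx+s}$, so their outcome is $(A_k^{\mathsf T}v,v)$ for a uniform $v\in\bits^r$.

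For $v\ne0$, the linear map $k\mapsto A_k^{\mathsf T}v$ is injective. Indeed, if $k\ne0$ then multiplication by $k$ is a bijection, so $A_k$ is surjective and $A_k^{\mathsf T}v\ne0$. Gaussian elimination therefore recovers $k$, and the total failure probability is at most $5/R$.

The generator reads uniformly random entries of the table of row $k$ until it finds one other than $\bot$. By \eqref{eq:good}, each attempt succeeds with probability at least $1/4$. On $(z,\mathsf{point},p)$ it outputs $(z,p)$. On $(z,\mathsf{line},s)$ it outputs $(z,x,A_kx+s)$ for a uniform $x$. The output has distribution exactly $\D_k$. (If a worst-case time bound is wanted, stopping after $O(\log(1/\epsilon))$ attempts gives error at most $\epsilon$.)

We turn to classical samples. Fix an $(m,T)$-learner, and enforce its sample and query bounds on every oracle. We claim that, averaged over the random construction and a uniform $k$,
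\begin{equation}\label{eq:avg}
\E[\ov(\G,\D_k)]\le\frac8R+\frac{64T^2}{K}.
\end{equation}
Let $S$ be the list of samples. Let $V$ be the set of pairs $(z,p)$ such that $z$ does not occur in $S$, the block $\beta_z$ of row $k$ is a line block, and $p$ lies on its line. If the row is good, the mass of $\D_k$ outside $V$ lies on decoys or on at most $m$ line blocks. So $\D_k(\overline V)\le4/R+m/W\le5/R$. By \eqref{eq:overlap} and \eqref{eq:bad},
\begin{equation}\label{eq:reduce}
\E[\ov(\G,\D_k)]\le\frac6R+\E[\G(V)].
\end{equation}

The last term is the probability of obtaining an element of $V$ by running the learner on $S$ and then running its generator once. After deferring measurements, this is a unitary algorithm with $2T$ queries. Draw an entire oracle $\W'$ independently of $k$, of row $k$ and of $S$, and obtain $\W$ from it by substituting the table of our row $k$. This gives $(\W,k,S)$ the correct joint distribution. Let $\psi$ and $\psi'$ be the final states on input $S$ with the oracles $\W$ and $\W'$, and let $\Pi$ project onto outputs in $V$. Then
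\[
\E[\G(V)]=\E\|\Pi\psi\|^2\le2\,\E\|\Pi\psi'\|^2+2\,\E\|\psi-\psi'\|^2.
\]

To bound the first term, condition on $k$, $\W'$, $S$, and the locations and contents of all decoys in row $k$. The intercept of a line block whose address is absent from $S$ is still uniform, since it affects neither the goodness of the row nor the probability of $S$. It is also independent of the output of the run with $\W'$. Each point lies on exactly one line of slope $k$, so $\E\|\Pi\psi'\|^2\le1/R$.

For the second term, let $q_j(k')$ be the probability that the $j$-th query of the run with $\W'$ addresses row $k'$. These numbers depend only on $(\W',S)$, and $\sum_{k'}q_j(k')\le1$. If $S$ were drawn from $\mathcal S_0$ regardless of $k$, we would have $\E[q_j(k)]\le1/K$. By Lemma~\ref{lem:hide}, the actual experiment has $\E[q_j(k)]\le1/K+2^{-n}\le2/K$. Theorem~\ref{thm:bbbv} and Cauchy--Schwarz now give
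\[
\E\|\psi-\psi'\|^2\le8T\sum_{j=1}^{2T}\E[q_j(k)]\le\frac{32T^2}{K}.
\]
Thus $\E[\G(V)]\le2/R+64T^2/K$, which with \eqref{eq:reduce} proves \eqref{eq:avg}.

Finally, we fix the oracle. By \eqref{eq:avg} and Markov's inequality, the random construction violates the second property, for a given learner and a given $n$, with probability at most $64/n^2$. By \eqref{eq:bad}, some row of length parameter $n$ is bad with probability at most $2^ne^{-n^2/96}$. Both bounds are summable, and there are only countably many learners and computable bounds $T$. By the Borel--Cantelli lemma, almost every outcome of the construction has both properties.
\end{proof}

\begin{remark}
The dependence on $T$ is tight for the random construction. Since the tables are sorted, $O(n)$ queries decide whether a string lies in the support of a given row. With high probability, $O(n)$ samples contain $n$ distinct addresses. A wrong row contains a given point with probability at most $2/R\le1/4$, independently across addresses, so with high probability only row $k$ contains all the samples. Grover search then finds $k$ with $\sqrt K\,\poly(n)$ queries.
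\end{remark}

\subsection{The Separation Is Optimal}
We first show that no other construction improves on the sample bound $2^{n-\kappa}$, as long as the key is read by a measurement that does not depend on the oracle.

\begin{theorem}\label{thm:upper1}
Let $\{E_k\}_{k\in\bits^\kappa}$ be a measurement on $n$ qubits, and let $\delta<1/2$. There is a (possibly inefficient) procedure, depending only on this measurement, that takes $O(2^{n-\kappa}+\kappa)$ classical samples and has the following guarantee. For every class with $\langle\D_k|E_k|\D_k\rangle\ge1-\delta$ for all $k$, and for at least $9/10$ of the keys $k$, it outputs with probability at least $9/10$ an oracle-free generator within distance $3\sqrt{2\delta}+1/10$ of $\D_k$.
\end{theorem}

\begin{proof}
Since $\sum_k\operatorname{Tr}E_k=2^n$, at least $9/10$ of the keys satisfy $\operatorname{Tr}E_k\le10\cdot2^{n-\kappa}$. For such a key, let $U_k$ be the span of the eigenvectors of $E_k$ with eigenvalue at least $1/2$. Its dimension is at most $20\cdot2^{n-\kappa}$. The component of $\ket{\D_k}$ orthogonal to $U_k$ has squared norm at most $2\delta$, so $\ket{\D_k}$ is within trace distance $\sqrt{2\delta}$ of a unit vector in $U_k$.

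The unit sphere of $U_k$ has a $1/100$-net of size $2^{O(\dim U_k)}$. Let $\mathcal H$ consist of the distributions obtained by measuring the vectors of all these nets in the computational basis. Then $\log|\mathcal H|=O(2^{n-\kappa}+\kappa)$, and some member of $\mathcal H$ is within $\sqrt{2\delta}+1/100$ of $\D_k$. Apply Theorem~\ref{thm:select} with $\epsilon=1/20$, and output a circuit that samples the selected distribution to within $1/50$.
\end{proof}

The second bound applies to every learner that uses one quantum sample, including those that query the oracle.

\begin{theorem}\label{thm:upper2}
Suppose a learner $(\epsilon,\delta)$-generates a class on $\bits^n$ from one quantum sample. For every $m\ge1$, there is a learner with $m$ classical samples and the same query bounds that achieves error at most $\epsilon$ with probability at least
\[
\Big(\max\Big\{0,\sqrt{\tfrac{m}{m+2^n}}-\sqrt\delta\Big\}\Big)^2.
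\]
\end{theorem}

\begin{proof}
Let $\widehat\D$ be the empirical distribution of the samples, and run the given learner on $\ket{\widehat\D}$. Let $0\preceq E\preceq I$ be the operator for the event that this learner's generator is within $\epsilon$ of $\D$. We have $\|(I-E)\ket\D\|^2\le\langle\D|(I-E)|\D\rangle\le\delta$, and so
\[
\langle\widehat\D|E|\widehat\D\rangle^{1/2}\ge|\langle\widehat\D|E|\D\rangle|\ge\langle\widehat\D|\D\rangle-\sqrt\delta.
\]
By Jensen's inequality, it suffices to show that $\E\langle\widehat\D|\D\rangle\ge\sqrt{m/(m+2^n)}$. The number $Y$ of occurrences of a string $x$ is binomial with mean $\mu=m\D(x)$, and $\E Y^2\le\mu+\mu^2$. H\"older's inequality gives $\E\sqrt Y\ge(\E Y)^{3/2}/(\E Y^2)^{1/2}\ge\mu/\sqrt{1+\mu}$. Summing over the support of $\D$, and using the convexity of $t\mapsto(1+t)^{-1/2}$, we get
\[
\E\langle\widehat\D|\D\rangle\ge\sum_x\D(x)\Big(1+\frac1{m\D(x)}\Big)^{-1/2}\ge\Big(1+\frac{2^n}m\Big)^{-1/2}.\qedhere
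\]
\end{proof}

When $\delta$ is negligible, $2^n/n^c$ classical samples therefore always give success probability $\Omega(n^{-c})$. In the other direction, Theorem~\ref{thm:main} with $r=\kappa$ forces negligible success from $2^{n-O(\kappa)}$ samples, for $\kappa$ only slightly larger than logarithmic. So the superpolynomial factor by which we fall short of $2^n$ cannot be made polynomial.

\section{Conclusion}\label{sec:conclusion}
Relative to an oracle, one quantum sample can identify a member of a class of $K$ distributions that takes $\tilde\Theta(N/K)$ classical samples to generate. Without an oracle, a one-sample separation on average exists exactly when quantum-secure one-way functions do. Three questions remain.

\paragraph{Logarithmic Factors.}
Theorems~\ref{thm:main} and~\ref{thm:upper1} differ by a factor polynomial in $n$ and $R$. We have not tried to optimize it, and we do not know how much of it is necessary.

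\paragraph{Graphs of Functions.}
Decoys need points of unequal probability. What is the largest one-sample separation for distributions of the form $x\|f(x)$ with $x$ uniform?

\paragraph{Quantum Generators.}
The converse in Theorem~\ref{thm:plain} uses the fact that the class is classically samplable. For classes sampled by quantum circuits, which weaker assumptions give a one-sample separation?

\end{document}
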